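\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[utf8]{inputenc}
\usepackage{tcolorbox}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}[theorem]{Pricing Scheme}

\numberwithin{equation}{section}

\title[Nested logit pricing without duality]{Dynamic pricing under nested logit demand: a proof without duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{dynamic pricing, nested logit, total expected revenue function, strong smoothness}

\subjclass[2020]{90C25, 91B24}


\begin{document}

\begin{abstract}
M\"uller, Nesterov and Shikhman showed that a market with nested logit demand and quantity adjustment costs has a strongly smooth total expected revenue function. As a consequence, gradient-based pricing schemes converge at the rates $\mathcal{O}(1/t)$ and $\mathcal{O}(1/t^2)$. We give a simpler proof of this theorem, in which no convex conjugate appears. The consumers are handled by one line of calculus, which uses that the logarithm and the powers $s^\mu$, $0<\mu\le 1$, are concave. The suppliers are handled by comparing two optimal plans with their midpoint. The same line of calculus applies to the generalized nested logit and improves its known smoothness constant by a factor of up to two.
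\end{abstract}

\maketitle

\section{Introduction}

The operator of an online marketplace can steer prices by a simple rule: raise them where demand exceeds supply, and lower them in the opposite case. This rule is a gradient method for a convex potential \cite{ns}, so its speed depends on how smooth the potential is. M\"uller, Nesterov and Shikhman \cite{mns} studied it for consumers with {\it nested logit demand} and suppliers with {\it quantity adjustment costs}. Their main theorem \cite[Theorem 3.7]{mns} says that the gradient of the potential, called the {\it total expected revenue}, is Lipschitz continuous in the Euclidean norm with the constant
\begin{equation}\label{eq:M}
M=\sum_{j=1}^{J}\frac{\mathcal{N}_j}{\beta_j}+\sum_{k=1}^{K}\frac{1}{\Gamma_k}.
\end{equation}
Here, $\mathcal{N}_j$ counts the consumers of type $j$, $\beta_j$ is their smallest nest parameter, and $\Gamma_k$ weights the adjustment costs of supplier $k$. The convergence rates of their pricing schemes follow from this theorem, which is also used for stochastic pricing in \cite{pdog}.

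The proof in \cite{mns} takes place in the {\it dual space}. It imports from \cite{fmps} a formula for the conjugate of the consumer surplus. It then splits this conjugate into two entropies and proves a Pinsker-type estimate for one of them. Finally, it returns to prices by the duality theorem between strong convexity and strong smoothness \cite{kst}, which is needed for the suppliers as well.

In this paper, we show that all three steps can be dropped. The surplus is built from sums of exponentials by applying {\it concave functions}, and a concave function contributes a nonpositive term to the second-order chain rule. Discarding these terms gives the required constant at once, see \eqref{eq:key}. For the suppliers, the parallelogram law is enough. The complete proof consists of Lemmas \ref{lem:demand} and \ref{lem:supply}, which are added up in Theorem \ref{thm:main}. To be self-contained, we also derive the existence of equilibrium prices and both convergence rates. The remarks contain by-products and are not used in these proofs.

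We now turn to the closest earlier arguments. For the multinomial logit, the direct estimate of the Hessian is textbook material \cite[Chapter 5]{beck}, and \eqref{eq:key} extends it to nests. For the generalized nested logit, a primal approach is developed in \cite{prox}. There, the Hessian is computed entrywise and split into two matrices, one of which is estimated by its trace. The term due to the concave power is already discarded in \cite{prox}, along the coordinate axes. For the nested logit with smallest nest parameter $\beta$, the outcome is the constant $2/\beta-1$ in the maximum norm, whereas \cite{mns} obtains $1/\beta$. Starting from the same entrywise formulas, Melo and M\"uller \cite{mm} prove $\nabla^2_{ii}E\le\nabla_iE/\beta$ for the surplus $E$. By summing over $i$, one could deduce the Euclidean bound needed for \eqref{eq:M}, but in the maximum norm the trace estimate loses a factor of two. Our contribution is to differentiate along an {\it arbitrary line} instead. Then, no choice probability, Hessian entry or trace has to be computed, and nothing is lost. For Lipschitz continuity of demand in general random utility models, we refer to \cite{bsf}.

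We keep the notation of \cite{mns}. The components of $x\in\mathbb{R}^n$ are $x^{(i)}$, the inner product is $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ are the usual norms. Inequalities between vectors and the positive part $[x]_+$ are understood componentwise. The symbols $\mathbb{R}^n_+$, $\triangle$ and $e_n$ stand for the nonnegative orthant, the probability simplex and the vector of ones.

\section{Discrete choice model}

A consumer picks among $n$ alternatives one with the largest utility $v^{(i)}+\epsilon^{(i)}$, where $v\in\mathbb{R}^n$ is deterministic and $\epsilon$ is random. In the nested logit model, the alternatives are partitioned into nonempty nests $N_1,\ldots,N_L$ with parameters $0<\mu_\ell\le1$. Up to an additive constant, the expected maximum utility equals the surplus function
\begin{equation}\label{eq:surplus}
E(v)=\ln\sum_{\ell=1}^{L}\Bigl(\sum_{i\in N_\ell}e^{v^{(i)}/\mu_\ell}\Bigr)^{\mu_\ell},
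\end{equation}
and $\nabla E(v)$ is the vector of choice probabilities \cite{mcfadden}. This description of the model is also the starting point of \cite{mns}. As an expected maximum of affine functions, $E$ is convex. We put $\beta=\min_\ell\mu_\ell$.

\begin{definition}[Strong smoothness]
A differentiable function $f$ on $\mathbb{R}^n$ is $B$-strongly smooth with respect to a norm $\|\cdot\|$ if
\[
\|\nabla f(v)-\nabla f(\bar v)\|_*\le B\|v-\bar v\|\quad\mbox{for all } v,\bar v\in\mathbb{R}^n.
\]
Here, $\|\cdot\|_*$ is $\|\cdot\|_1$ for the maximum norm and $\|\cdot\|_2$ for the Euclidean norm. The least such $B$ is the modulus of smoothness.
\end{definition}

\begin{lemma}[Strong smoothness of $E$]\label{lem:demand}
The function $E$ is $\frac{1}{\beta}$-strongly smooth with respect to $\|\cdot\|_\infty$, and hence with respect to $\|\cdot\|_2$.
\end{lemma}

\begin{proof}
Fix $v,d\in\mathbb{R}^n$ with $\|d\|_\infty\le1$. We have $E(v+\tau d)=\ln G(\tau)$, where
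\[
G=\sum_{\ell=1}^{L}S_\ell^{\mu_\ell},\qquad
S_\ell(\tau)=\sum_{i\in N_\ell}e^{(v^{(i)}+\tau d^{(i)})/\mu_\ell}.
\]
Termwise differentiation shows $S_\ell''\le S_\ell/\mu_\ell^2$. For a smooth concave function $\varphi$, the chain rule gives
\[
(\varphi\circ S)''=\varphi'(S)S''+\varphi''(S)(S')^2\le\varphi'(S)S''.
\]
Applying this to the logarithm and then to the powers $s^{\mu_\ell}$, we get
\begin{equation}\label{eq:key}
(\ln G)''\le\frac{G''}{G}
\le\frac1G\sum_{\ell=1}^{L}\mu_\ell S_\ell^{\mu_\ell-1}S_\ell''
\le\frac1G\sum_{\ell=1}^{L}\frac{S_\ell^{\mu_\ell}}{\mu_\ell}
\le\frac1\beta.
\end{equation}
At $\tau=0$, this reads $\langle Hd,d\rangle\le1/\beta$ for $H=\nabla^2E(v)$. Let $w$ be the vector of signs of $Hd$. Since $H$ is positive semidefinite and $\|w\|_\infty\le1$,
\[
\|Hd\|_1=\langle Hd,w\rangle\le\tfrac12\langle Hd,d\rangle+\tfrac12\langle Hw,w\rangle\le\frac1\beta.
\]
Integration along the segment from $v$ to $\bar v$ yields the claim for the maximum norm. The Euclidean case follows from $\|\cdot\|_\infty\le\|\cdot\|_2\le\|\cdot\|_1$.
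\end{proof}

\begin{remark}[Generalized nested logit]\label{rem:gnl}
The proof does not use that the nests are disjoint. In the generalized nested logit \cite{wk}, alternative $i$ enters nest $\ell$ with a share $\sigma_{i\ell}\ge0$, where $\sum_\ell\sigma_{i\ell}=1$, and
\[
E(v)=\mu\ln\sum_{\ell=1}^{L}\Bigl(\sum_{i=1}^{n}\sigma_{i\ell}^{1/\mu_\ell}e^{v^{(i)}/\mu_\ell}\Bigr)^{\mu_\ell/\mu},
\qquad 0<\mu_\ell\le\mu.
\]
The inner sums still satisfy $S_\ell''\le S_\ell/\mu_\ell^2$. With $G=\sum_\ell S_\ell^{\mu_\ell/\mu}$, estimate \eqref{eq:key} becomes
\[
(\mu\ln G)''\le\frac1G\sum_{\ell=1}^{L}\mu_\ell S_\ell^{\mu_\ell/\mu-1}S_\ell''\le\frac1\beta.
\]
Thus, Lemma \ref{lem:demand} holds unchanged. This improves the constant $2/\beta-1/\mu$ of \cite{prox}, which is also used in \cite{melo,mm}.

The bound $1/\beta$ is the exact modulus if a nest with parameter $\beta$ contains two alternatives lying in no other nest. Indeed, give them the utilities $0$, let $d$ have the entries $1$ and $-1$ there and $0$ elsewhere, and send all other utilities to $-\infty$. If $E$ is $B$-strongly smooth with respect to $\|\cdot\|_\infty$, then
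\[
B\tau^2\ge E(v+\tau d)+E(v-\tau d)-2E(v)\longrightarrow2\beta\ln\cosh(\tau/\beta),
\]
and $\tau\to0$ gives $B\ge1/\beta$. For such models, this settles the question left open in \cite[Remark 2.7]{mns}. Some condition is needed for exactness, since the parameter of a singleton nest does not affect $E$. \qed
\end{remark}

\begin{remark}[Strong convexity of the conjugate]
The dual estimate \cite[Lemma 2.5]{mns} can now be recovered without a formula for $E^\star(q)=\sup_v\,\langle q,v\rangle-E(v)$. Let $q,\bar q\in\triangle$ and $\lambda\in[0,1]$. Test the suprema defining $E^\star(q)$ and $E^\star(\bar q)$ at $v+(1-\lambda)d$ and $v-\lambda d$, respectively. Taylor's formula and \eqref{eq:key} give
\begin{align*}
\lambda E^\star(q)+(1-\lambda)E^\star(\bar q)\ge{}&\langle\lambda q+(1-\lambda)\bar q,v\rangle-E(v)\\
&+\lambda(1-\lambda)\Bigl(\langle q-\bar q,d\rangle-\frac{\|d\|_\infty^2}{2\beta}\Bigr).
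\end{align*}
The supremum of the right-hand side over $v,d\in\mathbb{R}^n$ equals $E^\star(\lambda q+(1-\lambda)\bar q)+\frac\beta2\lambda(1-\lambda)\|q-\bar q\|_1^2$. Hence, $E^\star$ is $\beta$-strongly convex with respect to $\|\cdot\|_1$. \qed
\end{remark}

\section{Pricing Problem}

We recall the market of \cite{mns}. Although prices are nonnegative, all functions of the price vector $p$ are considered on the whole of $\mathbb{R}^n$.

\subsection{Demand}

There are $\mathcal{N}_j$ consumers of type $j=1,\ldots,J$. Each type has its own utilities $a_j\in\mathbb{R}^n$, its own nests, and its own nest parameters $0<\mu_{j\ell}\le1$ with minimum $\beta_j$. Let $E_j(p)$ be the corresponding function \eqref{eq:surplus} evaluated at $v=a_j-p$. One consumer of this type has the expected demand $x_j(p)=-\nabla E_j(p)$.

\subsection{Supply}

Supplier $k=1,\ldots,K$ selects a plan from a nonempty closed convex set $\mathcal{Y}_k\subset\mathbb{R}^n$. The costs are
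\[
c_k(y)=\hat c_k(y)+\Gamma_k\|y-\hat y_k\|_2^2,
\]
with a convex function $\hat c_k:\mathbb{R}^n\to\mathbb{R}$, a natural supply level $\hat y_k\in\mathbb{R}^n$, and $\Gamma_k>0$. The profit at prices $p$ is
\begin{equation}\label{eq:profit}
\pi_k(p)=\max_{y\in\mathcal{Y}_k}\ \langle p,y\rangle-c_k(y).
\end{equation}
The maximum is attained, because $c_k$ is continuous and grows at least quadratically. As a maximum of affine functions, $\pi_k$ is convex.

The next fact is classical and goes back to Moreau's work on proximal maps \cite{moreau}. For the constant in \eqref{eq:M}, a midpoint comparison suffices.

\begin{lemma}[Strong smoothness of $\pi_k$]\label{lem:supply}
The maximizer $y_k(p)$ in \eqref{eq:profit} is unique and equals $\nabla\pi_k(p)$. The function $\pi_k$ is $\frac{1}{\Gamma_k}$-strongly smooth with respect to $\|\cdot\|_2$.
\end{lemma}

\begin{proof}
Let $y$ and $\bar y$ be optimal at $p$ and $\bar p$, respectively. The midpoint $m=(y+\bar y)/2$ is feasible, so
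\[
c_k(y)-c_k(m)\le\langle p,y-m\rangle,\qquad
c_k(\bar y)-c_k(m)\le\langle\bar p,\bar y-m\rangle.
\]
We add these inequalities and use the convexity of $\hat c_k$ and the parallelogram law:
\[
\frac{\Gamma_k}{2}\|y-\bar y\|_2^2\le c_k(y)+c_k(\bar y)-2c_k(m)\le\frac12\langle p-\bar p,y-\bar y\rangle.
\]
Hence, $\|y-\bar y\|_2\le\|p-\bar p\|_2/\Gamma_k$, which for $p=\bar p$ includes uniqueness. Evaluating each plan at the other price vector gives
\[
0\le\pi_k(\bar p)-\pi_k(p)-\langle y,\bar p-p\rangle\le\langle\bar y-y,\bar p-p\rangle\le\frac{\|\bar p-p\|_2^2}{\Gamma_k}.
\]
Therefore, $\nabla\pi_k(p)=y$.
\end{proof}

\subsection{Market clearing}

\begin{definition}[Total expected revenue, \cite{mns}]
We set
\[
TER(p)=\sum_{k=1}^{K}\pi_k(p)+\sum_{j=1}^{J}\mathcal{N}_jE_j(p).
\]
\end{definition}

This function is convex, and its gradient is the expected excess supply:
\begin{equation}\label{eq:gradient}
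\nabla TER(p)=\sum_{k=1}^{K}y_k(p)-\sum_{j=1}^{J}\mathcal{N}_jx_j(p).
\end{equation}
Market clearing in the sense of \cite{mns} can thus be expressed as follows.

\begin{definition}[Equilibrium price]
An equilibrium price is a vector $p^\star$ with
\begin{equation}\label{eq:equilibrium}
p^\star\ge0,\qquad\nabla TER(p^\star)\ge0,\qquad\langle p^\star,\nabla TER(p^\star)\rangle=0.
\end{equation}
\end{definition}

\begin{assumption}[Productivity condition, \cite{mns}]\label{ass:prod}
For some $\bar y_k\in\mathcal{Y}_k$ and $\bar q_j\in\triangle$, all components of $r=\sum_k\bar y_k-\sum_j\mathcal{N}_j\bar q_j$ are positive.
\end{assumption}

For existence we follow \cite[Lemma 3.5 and Theorem 3.6]{mns}, with an obvious lower bound on $E$ in place of the conjugate.

\begin{theorem}[Existence of equilibrium prices]\label{thm:existence}
The equilibrium prices are the minimizers of $TER$ on $\mathbb{R}^n_+$. Under Assumption \ref{ass:prod}, there is at least one.
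\end{theorem}

\begin{proof}
Conditions \eqref{eq:equilibrium} characterize the minimizers of a differentiable convex function on $\mathbb{R}^n_+$. Keeping a single exponential in \eqref{eq:surplus} shows $E(v)\ge\max_iv^{(i)}$, so that $E_j(p)\ge\langle\bar q_j,a_j-p\rangle$. Together with $\pi_k(p)\ge\langle p,\bar y_k\rangle-c_k(\bar y_k)$, this gives $TER(p)\ge\langle r,p\rangle+C$ for a constant $C$. Since $r>0$, the sublevel sets of $TER$ in $\mathbb{R}^n_+$ are compact, and a minimizer exists.
\end{proof}

We arrive at the main theorem, for which Assumption \ref{ass:prod} is not needed.

\begin{theorem}[Strong smoothness of $TER$]\label{thm:main}
With $M$ from \eqref{eq:M}, we have
\[
\|\nabla TER(p)-\nabla TER(\bar p)\|_2\le M\|p-\bar p\|_2\quad\mbox{for all } p,\bar p\in\mathbb{R}^n.
\]
\end{theorem}

\begin{proof}
By Lemmas \ref{lem:demand} and \ref{lem:supply}, the maps $x_j$ and $y_k$ are Lipschitz continuous with the constants $1/\beta_j$ and $1/\Gamma_k$. Apply the triangle inequality to \eqref{eq:gradient}.
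\end{proof}

\begin{remark}[The best constant]\label{rem:half}
Small changes in the two lemmas replace $M$ by $M/2$. Since $E(v+se_n)=E(v)+s$, we have $He_n=0$. For $d\in\mathbb{R}^n$, let $s$ be the mean of its largest and smallest components. Then, \eqref{eq:key} gives
\[
\langle Hd,d\rangle\le\frac{\|d-se_n\|_\infty^2}{\beta}
=\frac{\left(\max_id^{(i)}-\min_id^{(i)}\right)^2}{4\beta}\le\frac{\|d\|_2^2}{2\beta},
\]
which extends the known bound for the multinomial logit \cite{bohning}. In Lemma \ref{lem:supply}, compare $y$ with $y+\lambda(\bar y-y)$ and $\bar y$ with $\bar y+\lambda(y-\bar y)$, where $0<\lambda<1$. This yields
\[
2(1-\lambda)\Gamma_k\|y-\bar y\|_2^2\le\langle p-\bar p,y-\bar y\rangle,
\]
and $\lambda\to0$ gives the constant $1/(2\Gamma_k)$.

No constant below $M/2$ works for all markets with given $\mathcal{N}_j$, $\beta_j$ and $\Gamma_k$. Take $n=2$, one nest for each type, $a_j=0$, $\mathcal{Y}_k=\mathbb{R}^2$ and $\hat c_k=0$. Then, $(1,-1)^T$ is an eigenvector of $\nabla^2TER(0)$ with eigenvalue $M/2$. \qed
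\end{remark}

\section{Dynamics}

It remains to pass from Theorem \ref{thm:main} to the convergence results of \cite[Section 4]{mns}. For this step, \cite{mns} refers to the literature. We write out the standard argument of Beck and Teboulle \cite{bt}, see also \cite[Chapter 10]{beck}, and claim no novelty for it.

Throughout this section, Assumption \ref{ass:prod} holds, $p_0\in\mathbb{R}^n_+$, and the stepsize satisfies $0<h\le1/M$. By \eqref{eq:gradient}, the following rule requires only the observed supply and demand.

\begin{tcolorbox}
\begin{algo}\label{algo:basic}
For $t\ge0$, let
\[
p_{t+1}=\left[p_t-h\nabla TER(p_t)\right]_+.
\]
\end{algo}
\end{tcolorbox}

\begin{lemma}[One price update]\label{lem:step}
Let $q\in\mathbb{R}^n$ and $q^+=[q-h\nabla TER(q)]_+$. For all $z\in\mathbb{R}^n_+$,
\[
2h\left(TER(q^+)-TER(z)\right)\le\|q-z\|_2^2-\|q^+-z\|_2^2.
\]
\end{lemma}

\begin{proof}
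Put $g=\nabla TER(q)$. Integration of the bound in Theorem \ref{thm:main} and convexity give, respectively,
\begin{align*}
TER(q^+)&\le TER(q)+\langle g,q^+-q\rangle+\tfrac{1}{2h}\|q-q^+\|_2^2,\\
TER(z)&\ge TER(q)+\langle g,z-q\rangle.
\end{align*}
Since $q^+$ is the projection of $q-hg$ onto $\mathbb{R}^n_+$, we have $h\langle g,q^+-z\rangle\le\langle q-q^+,q^+-z\rangle$. Hence,
\begin{align*}
2h\left(TER(q^+)-TER(z)\right)&\le2\langle q-q^+,q^+-z\rangle+\|q-q^+\|_2^2\\
&=\|q-z\|_2^2-\|q^+-z\|_2^2.\qedhere
\end{align*}
\end{proof}

\begin{theorem}[Convergence of prices]\label{thm:basic}
The prices generated by Pricing Scheme \ref{algo:basic} converge to an equilibrium price. For every equilibrium price $p^\star$ and all $t\ge1$,
\[
TER(p_t)-TER(p^\star)\le\frac{\|p_0-p^\star\|_2^2}{2th}.
\]
\end{theorem}

\begin{proof}
Put $\delta_t=TER(p_t)-TER(p^\star)\ge0$. We use Lemma \ref{lem:step} with $q=p_t$. The choice $z=p_t$ shows $\delta_{t+1}\le\delta_t$, and the choice $z=p^\star$ shows
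\begin{equation}\label{eq:fejer}
0\le2h\delta_{t+1}\le\|p_t-p^\star\|_2^2-\|p_{t+1}-p^\star\|_2^2.
\end{equation}
Summation gives $2th\delta_t\le\|p_0-p^\star\|_2^2$. By \eqref{eq:fejer}, the sequence $(p_t)$ is bounded and so has an accumulation point. As $\delta_t\to0$, this point is an equilibrium price. By \eqref{eq:fejer} again, the distance from $p_t$ to this point is nonincreasing, and therefore tends to zero.
\end{proof}

The second scheme uses Nesterov's acceleration \cite{nesterov}.\footnote{In \cite[Pricing Scheme 4.4]{mns}, the gradient step is printed as starting from $p_t$. We start it from $q_t$, as in the fast proximal gradient method that the scheme is stated to implement.}

\begin{tcolorbox}
\begin{algo}\label{algo:fast}
Start with $q_0=p_0$ and $\gamma_0=1$. For $t\ge0$, let
\begin{align*}
p_{t+1}&=\left[q_t-h\nabla TER(q_t)\right]_+,\\
\gamma_{t+1}&=\tfrac12\Bigl(1+\sqrt{1+4\gamma_t^2}\Bigr),\\
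q_{t+1}&=p_{t+1}+\frac{\gamma_t-1}{\gamma_{t+1}}\,(p_{t+1}-p_t).
\end{align*}
\end{algo}
\end{tcolorbox}

\begin{theorem}[Accelerated rate]\label{thm:fast}
For Pricing Scheme \ref{algo:fast}, every equilibrium price $p^\star$ and all $t\ge1$,
\[
TER(p_t)-TER(p^\star)\le\frac{2\|p_0-p^\star\|_2^2}{h(t+1)^2}.
\]
\end{theorem}

\begin{proof}
The recursion gives $\gamma_{t+1}^2-\gamma_{t+1}=\gamma_t^2$ and $\gamma_t\ge1+t/2$. Define $\delta_t$ as before, and put
\[
z_t=\Bigl(1-\frac1{\gamma_t}\Bigr)p_t+\frac1{\gamma_t}p^\star\in\mathbb{R}^n_+,\qquad w_t=\gamma_t(q_t-z_t).
\]
The formula for $q_{t+1}$ says that $w_{t+1}=\gamma_t(p_{t+1}-z_t)$. By convexity, $TER(z_t)-TER(p^\star)\le(1-1/\gamma_t)\delta_t$. We apply Lemma \ref{lem:step} to $q_t$ and $z_t$, and multiply by $\gamma_t^2$:
\[
2h(\gamma_{t+1}^2-\gamma_{t+1})\delta_{t+1}+\|w_{t+1}\|_2^2\le2h(\gamma_t^2-\gamma_t)\delta_t+\|w_t\|_2^2.
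\]
At $t=0$, the right-hand side equals $\|p_0-p^\star\|_2^2$. Hence, $2h\gamma_{t-1}^2\delta_t\le\|p_0-p^\star\|_2^2$ for $t\ge1$, and $\gamma_{t-1}\ge(t+1)/2$ completes the proof.
\end{proof}

\section{Conclusion}

The smoothness of the total expected revenue rests on two elementary facts: the concavity of the functions which aggregate the nests, and the parallelogram law for the adjustment costs. Neither the generalized entropy nor conjugate duality is required. By Remarks \ref{rem:gnl} and \ref{rem:half}, Theorem \ref{thm:main} extends to overlapping nests, and Theorems \ref{thm:basic} and \ref{thm:fast} remain valid for stepsizes up to $2/M$. We have not determined the exact modulus of those generalized nested logit models which fail the condition in Remark \ref{rem:gnl}. For them, $1/\beta$ is an upper bound.

\end{document}
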